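\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmin}{\underline{r}}

\title{Non-stationary attractors of Riemannian SGD and AMSGrad\\
in noisy rank-one matrix completion\\ with exact rates of gradient blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the convergence guarantees for Riemannian stochastic gradient descent (SGD) and AMSGrad cannot be extended to one of their standard benchmarks, unregularized matrix completion on the Grassmann manifold. We allow any momentum parameter, any fixed mini-batch size, and step sizes $\alpha k^{-\rho}$ with $0<\rho<1$. For almost every small perturbation of a rank-one matrix without zero entries, each set of rows that satisfies a connectivity condition yields a non-stationary attractor. From an open set of initial points, the iterates converge to it with probability tending to one as $\alpha\to0$. On these runs the gradient norm stays away from zero. For $\rho=1/2$, its mean square over $K$ steps grows as $\Theta(K^{1/6})$ for SGD and as $\Theta(K^{1/4})$ for AMSGrad. For SGD we also find the leading constant, which increases as the cube root of the mini-batch size. With $n$ rows, a fixed number (at least two) of random observations per column, and sufficiently many columns of order $n\log n$, there are $(1-o(1))2^n$ such attractors. On suitable $3\times3$ matrices, randomly initialized SGD without momentum fails in this way with probability arbitrarily close to $1/2$ when $\alpha$ is small.
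\end{abstract}

\section{Introduction}
Riemannian optimization \citep{absil} is a common approach to the low-rank matrix completion (LRMC) problem. After the coefficients of each column have been eliminated by least squares, LRMC becomes a finite-sum problem on the Grassmann manifold. Stochastic methods applied to it include GROUSE \citep{grouse}, Riemannian stochastic gradient descent (RSGD) \citep{bonnabel}, and RASA \citep{kasai}. \citet{sakai} introduced a framework of adaptive methods on embedded submanifolds, which contains a version of AMSGrad \citep{reddi} called RAMSGrad, and tested it on LRMC.

The LRMC objective function is bounded, but it is discontinuous on a set of measure zero. The closest earlier work is that of \citet{set,geometric}. They described these singularities and showed by example that they can obstruct deterministic descent with a line search. \citet{boumal} removed the discontinuities by regularization, and \citet{balzano} proved local convergence of GROUSE near the true subspace. Other formulations fail in other ways. \citet{yalcin} constructed factorized problems with exponentially many spurious local minimizers. \citet{levin} showed that, on bounded-rank matrices, a stationarity measure can tend to zero along iterates whose limit is not stationary. The attractors studied here are not local minimizers, and the gradient norm is unbounded along the iterates that approach them.

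Our mechanism has a counterpart in the theory of normalized neural networks. A gradient step on a scale-invariant function increases the norm of its argument \citep{arora}. The balance between this growth and weight decay was studied by \citet{laarhoven} and \citet{li}, and \citet{defazio} used it to explain why gradients grow when the learning rate decays. We borrow this balance. In LRMC, the pull toward zero comes from the remaining columns of the matrix.

\subsection{Motivations}
For step sizes $\alpha/\sqrt{k}$, mini-batch size $b$, and no momentum, \citet[Theorem 3.6]{sakai} proved that the iterates $u_k$ of RSGD and RAMSGrad satisfy
\begin{align}\label{eq:source}
\frac1K\sum_{k=1}^K\ex\left[\norm{\grad f(u_k)}^2\right]
=\cO\left(\left(1+\frac1b\right)\frac{\log K}{\sqrt K}\right).
\end{align}
Their hypotheses include bounded gradients and retraction smoothness, and they noted that such hypotheses may fail for LRMC. One could still hope to extend \eqref{eq:source} to LRMC, perhaps with a slower rate, because the singular set is small and mini-batch noise might carry the iterates past it. We ask whether such an extension exists, and whether larger mini-batches still reduce the gradient norm.

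\subsection{Contributions}
Our first contribution is to identify singular points, which we call \emph{pinholes} (Assumption \ref{asm:main}), that attract RSGD and RAMSGrad in the rank-one problem. The objective function has a nonzero slope along a curve through a pinhole. Nevertheless, for a fixed mini-batch size and step sizes $\alpha_k=\alpha k^{-\rho}$ with $0<\rho<1$, iterates started in a certain open set converge to the pinhole with probability tending to one as $\alpha\to0$ (Theorem \ref{thm:main}). This holds for every momentum parameter, and it includes square-summable step sizes.

Our second contribution is the exact rate of divergence on these runs (Theorem \ref{thm:rate}):
\begin{align*}
\frac1K\sum_{k=1}^K\norm{\grad f(u_k)}^2=
\begin{cases}
\Theta(\alpha_K^{-1/3})&\text{for RSGD},\\
\Theta(\alpha_K^{-1/2})&\text{for RAMSGrad}.
\end{cases}
\end{align*}
Hence, the left-hand side of \eqref{eq:source} grows at least as $K^{1/6}$ and $K^{1/4}$, respectively. For RSGD the average is asymptotic to an explicit constant times $(b/\alpha_K)^{1/3}$ (Theorem \ref{thm:exact}). Smaller steps and larger mini-batches therefore both increase it.

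The third contribution is to show that pinholes are common. They occur for almost every small perturbation of a rank-one matrix without zero entries, under a connectivity condition that random sampling satisfies for almost all subsets of the rows (Theorem \ref{thm:generic}). We also give $3\times3$ examples in which a pinhole captures almost half of all initial points of RSGD (Theorem \ref{thm:half}).

To our knowledge, these are the first proofs that stochastic methods with diminishing step sizes converge to the singularities of this objective function. They are consistent with the theorems of \citet{sakai}, whose hypotheses fail along the runs in question.

\section{Mathematical preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_H^2:=\ip{x}{Hx}$, and $\mathbb{S}^{n-1}$ for the unit sphere. The relation $a\asymp a'$ means $ca'\leq a\leq Ca'$ for positive constants $c$ and $C$. For diagonal matrices it is understood entrywise. The relation $a_k\sim a_k'$ means $a_k/a_k'\to1$.

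\subsection{Rank-one matrix completion problem}
Let $X=(x_1,\ldots,x_N)\in\real^{n\times N}$. Let $\Omega_i\neq\emptyset$ be the set of rows observed in column $i$, and let $\Pi_i$ be the coordinate projection onto $\Omega_i$. The objective function of \citet[Section 4.2]{sakai} with rank one is
\begin{align*}
f(u):=\frac1N\sum_{i=1}^Nf_i(u),\qquad
f_i(u):=\frac12\min_{q\in\real}\norm{\Pi_i(qu-x_i)}^2.
\end{align*}
Where $\Pi_iu\neq0$, the function $f_i$ is analytic and
\begin{align}\label{eq:grad}
\nabla f_i(u)=q_i\Pi_i(q_iu-x_i),\qquad q_i:=\ip{\Pi_iu}{x_i}/\norm{\Pi_iu}^2.
\end{align}
We represent points of the Grassmann manifold by unit vectors. Since $f_i(tu)=f_i(u)$ for $t\neq0$, we have $\ip{u}{\nabla f_i(u)}=0$, so $\grad f_i=\nabla f_i$ on the sphere. Where $\Pi_iu=0$ the gradient may be assigned any value, because the runs that we study never visit such points.

\subsection{Riemannian stochastic optimization methods}
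Algorithm \ref{alg:main} uses the polar retraction. Its RAMSGrad option is Algorithm 2 of \citet{sakai}, and its RSGD option with $\beta_1=0$ is ordinary RSGD. We write $\ex_k$ for the expectation conditional on the first $k-1$ mini-batches.

\begin{algorithm}[h]
\caption{RSGD and RAMSGrad for rank-one matrix completion.\label{alg:main}}
\begin{algorithmic}[1]
\Require $u_1\in\mathbb{S}^{n-1}$, step sizes $(\alpha_k)$, mini-batch size $b$, $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$.
\State $m_0=v_0=\hat v_0=0$; $H_0=I$ for RSGD and $H_0=\epsilon I$ for RAMSGrad.
\For{$k=1,2,\ldots$}
\State Let $g_k$ be the average of $\grad f_i(u_k)$ over $b$ independent uniform indices $i$.
\State $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$.
\State $v_k=\beta_2v_{k-1}+(1-\beta_2)g_k\odot g_k$ and $\hat v_k=\max(\hat v_{k-1},v_k)$, entrywise.
\State $H_k=I$ for RSGD and $H_k=\diag(\sqrt{\hat v_k})+\epsilon I$ for RAMSGrad.
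\State Let $u_{k+1}$ be the normalization of $u_k-\alpha_k(I-u_ku_k^\top)H_k^{-1}m_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout the paper, $b$, $\beta_1$, $\beta_2$, $\epsilon$, and $\rho\in(0,1)$ are fixed. We put
\begin{align*}
\alpha_k:=\alpha(k+k_0)^{-\rho},\qquad
\iota:=\begin{cases}0&\text{for RSGD},\\1&\text{for RAMSGrad},\end{cases}\qquad
s_k:=\alpha_k^{1/(3-\iota)}.
\end{align*}
The shift $k_0\geq0$ is needed only in Section \ref{sec:half}.

\section{Convergence analysis}
\subsection{Assumptions and useful lemmas}
Let $Z$ be a nonempty proper subset of the rows. Write $u=(y,z)\in\real^Z\times\real^{Z^c}$, and use the superscripts $y$ and $z$ for the blocks of other vectors and of diagonal matrices. Column $i$ is \emph{inner} if $\Omega_i\subset Z$ and \emph{outer} otherwise. Then
\begin{align*}
f(u)=F(y)+G(y,z),\qquad F:=\frac1N\sum_{i\text{ inner}}f_i,\qquad G:=\frac1N\sum_{i\text{ outer}}f_i.
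\end{align*}

\begin{assumption}\label{asm:main}
There are unit vectors $\omega_\star\in\real^Z$ and $\zeta_\star\in\real^{Z^c}$ without zero entries such that the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:min} The points $\omega_\star$ and $\zeta_\star$ are nondegenerate local minimizers of $F$ and $G(0,\cdot)$ on the respective unit spheres. (The second condition is void if $|Z^c|=1$.)
\item\label{p:slope} $\mu:=\ip{\nabla_yG(0,\zeta_\star)}{\omega_\star}>0$.
\item\label{p:noise} The diagonal entries of $\Sigma:=N^{-1}\sum_{i\text{ inner}}\nabla f_i(\omega_\star)\nabla f_i(\omega_\star)^\top\in\real^{Z\times Z}$ are positive.
\end{enumerate}
\end{assumption}

We then call $(0,\zeta_\star)$ a \emph{pinhole}. For small $t\neq0$,
\begin{align}\label{eq:through}
f(t\omega_\star,\zeta_\star)=f_\infty+\mu t+\cO(t^2),\qquad f_\infty:=F(\omega_\star)+G(0,\zeta_\star).
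\end{align}
Thus $f$ has a valley that narrows to a point at $t=0$ and continues downhill on the other side. By \ref{p:min} and homogeneity, $A:=\nabla^2F(\omega_\star)$ is positive semidefinite with kernel $\real\omega_\star$.

For a unit vector $u$ with $y\neq0$ and $z\neq0$, define
\begin{gather*}
r:=\norm{y},\qquad\omega:=y/r,\qquad\zeta:=z/\norm{z},\qquad
d:=\sqrt r+\norm{\omega-\omega_\star}+\norm{\zeta-\zeta_\star},\\
V(y):=F(y)-F(\omega_\star),\qquad W(z):=G(0,z)-G(0,\zeta_\star).
\end{gather*}
Let $U(t)$ be the open subset of $\mathbb{S}^{n-1}$ on which $d<t$, and fix a small $\bar d>0$. By \ref{p:min}, on $U(\bar d)$ we have
\begin{align}\label{eq:local}
V\asymp r^2\norm{\nabla V}^2\asymp\norm{\omega-\omega_\star}^2,\qquad
W\asymp\norm{\nabla W}^2\asymp\norm{\zeta-\zeta_\star}^2.
\end{align}
The derivatives of $V$ of order $p\leq3$ are $\cO(r^{-p})$. An outer $f_i$ is smooth near $(0,\zeta_\star)$, while an inner $f_i$ has gradient $r^{-1}\nabla f_i(\omega)$, which is orthogonal to $y$. Consequently, if $u_k\in U(\bar d)$, then
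\begin{gather}
\norm{g_k^y}\leq C/r_k,\qquad\norm{g_k^z}\leq C,\qquad
\ip{y_k}{g_k^y}=-\ip{z_k}{g_k^z}=\cO(r_k),\label{eq:size}\\
\ex_k[g_k^y]=\nabla V(y_k)+\cO(1),\qquad\ex_k[g_k^z]=\nabla W(z_k)+\cO(r_k),\label{eq:mean}\\
\ex_k[\ip{y_k}{g_k^y}]=r_k(\mu+\cO(d_k)),\qquad
r_k^2\,\ex_k[g_k^y(g_k^y)^\top]=\Sigma/b+\cO(d_k).\label{eq:second}
\end{gather}

We will choose a small $\kappa\in(0,1)$ and then a small $\delta\leq\kappa^6$. Next we choose $\delta_0<\bar d$ such that $V,W\leq\delta/4$ and $r\leq\delta^3$ on $U(\delta_0)$. Finally, we take $u_1\in U(\delta_0)$ and assume that $\alpha$ is small in terms of $\kappa$, $\delta$, and $r_1$. Unless stated otherwise, constants do not depend on $\kappa$, $\delta$, $u_1$, $\alpha$, or $k_0$. The phrase \emph{with high probability} means with probability tending to one as $\alpha\to0$, uniformly in $k_0$ and in $u_1$ on compact subsets of $U(\delta_0)$.

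Put
\begin{align*}
\rmin_k:=\min_{j\leq k}r_j,\quad h_k:=\rmin_k^{-\iota},\quad
\lambda_k:=\frac{\alpha_k}{h_kr_k^2},\quad\gamma_k:=\lambda_k(r_k+\lambda_k),\quad\eta_k:=s_k^{1/4}.
\end{align*}
The number $\lambda_k$ will be the effective step size for the direction $\omega_k$. Let $\tau\leq\infty$ be the first $k$ at which one of the conditions
\begin{align}\label{eq:stop}
u_k\in U(\bar d),\qquad V(y_k)\leq\delta,\qquad W(z_k)\leq\delta,\qquad
\kappa^2s_k\leq r_k\leq\rmin_k/\delta
\end{align}
fails. For $k<\tau$, we have $r_k\leq\delta^2$ and $d_k\leq C\sqrt\delta$. The definitions also give
\begin{align}\label{eq:scales}
\lambda_k\leq r_k(s_k/r_k)^{3-\iota}\leq\kappa^{-4}s_k\leq\sqrt{r_k},\qquad
\alpha_k\leq\lambda_kr_k/\delta\leq\lambda_k\sqrt{r_k}.
\end{align}

We handle momentum with an auxiliary sequence of the kind used in Euclidean space \citep{yan}:
\begin{align*}
D_k:=\alpha_kH_{k-1}^{-1},\qquad
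\tilde u_k=(\tilde y_k,\tilde z_k):=u_k-\frac{\beta_1}{1-\beta_1}D_km_{k-1}.
\end{align*}
This sequence leaves the sphere, which is harmless because we evaluate only scale-invariant functions on it. Both $D_k$ and $\tilde u_k$ are determined before the $k$-th mini-batch is drawn. Let
\begin{align*}
\chi_k:=\min\{1,\log(\det D_k/\det D_{k+1})\}\geq0,\qquad k_1:=1+\lceil s_1^{-1/2}\rceil.
\end{align*}

\begin{lemma}\label{lem:steps}
Under Assumption \ref{asm:main}, the following hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item For $k<\tau$, each of $\log r$, $\omega$, and $\zeta$ changes by at most $s_k^{3/4}$ in step $k$. Moreover, $\tau>k_1$, both $V(y_{k_1})$ and $W(z_{k_1})$ are at most $\delta/2$, and $s_1<r_{k_1}\leq2\rmin_{k_1}$.
\item For $k_1\leq k\leq\tau$, we have $H_{k-1}^y\asymp h_kI$ and $H_{k-1}^z\asymp I$. Equivalently, $D_k^y\asymp\lambda_kr_k^2I$ and $D_k^z\asymp\alpha_kI$. In addition, $\norm{\tilde y_k-y_k}\leq C\lambda_kr_k$ and $\norm{\tilde z_k-z_k}\leq C\alpha_k$.
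\item For $k_1\leq k<\tau$, the vector $\tilde u_{k+1}$ is a positive multiple of $\tilde u_k-D_kg_k+e_k$, where
\begin{align*}
\norm{e_k^y}\leq C\lambda_kr_k(\alpha_k+\chi_k),\qquad\norm{e_k^z}\leq C\alpha_k(\alpha_k+\chi_k).
\end{align*}
Furthermore, $\sum_{j\leq k<\tau}\lambda_k\chi_k\leq\eta_j$ for every $j\geq k_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{apx:steps}.
\end{proof}

To follow the distance to the singular set $\{y=0\}$, we use
\begin{align*}
Y_k:=\log\frac{\norm{\tilde y_k}^2_{H_{k-1}^y}}{\norm{\tilde z_k}^2_{H_{k-1}^z}},\qquad
\tilde\lambda_k:=\frac{\alpha_k}{\norm{\tilde y_k}^2_{H_{k-1}^y}},\qquad
B_k:=\tilde\lambda_k\left(\frac{\tr(D_k^y\Sigma)}{br_k^2}-2\mu r_k\right).
\end{align*}
The two terms of $B_k$ are the outward push of the noise and the inward pull of the slope. Lemma \ref{lem:steps}(ii) gives
\begin{align}\label{eq:compare}
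e^{Y_k}\asymp h_kr_k^2,\qquad\tilde\lambda_k\asymp\lambda_k,\qquad
\tr(D_k^y\Sigma)/(br_k^2)\asymp\lambda_k.
\end{align}
Let $J_k$ be $Y_{k+1}$ minus the same expression computed with $H_{k-1}$ in place of $H_k$. The matrices $H_k$ are diagonal and nondecreasing, so
\begin{align}\label{eq:jump}
-\log\frac{\det H_{l-1}^z}{\det H_{j-1}^z}\leq\sum_{k=j}^{l-1}J_k\leq\log\frac{\det H_{l-1}^y}{\det H_{j-1}^y}.
\end{align}

\begin{lemma}\label{lem:drift}
Under Assumption \ref{asm:main}, with high probability, all integers $k_1\leq j\leq l\leq\tau$ satisfy
\begin{align}
V(y_l)-V(y_j)&\leq C\eta_j+\sum_{k=j}^{l-1}\lambda_k\left(-cV(y_k)+Cr_k+C\eta_j\right),\label{eq:V}\\
W(z_l)-W(z_j)&\leq C\eta_j+\sum_{k=j}^{l-1}\alpha_k\left(-cW(z_k)+Cr_k+C\eta_j\right),\label{eq:W}\\
\Big|Y_l-Y_j-\sum_{k=j}^{l-1}(J_k+B_k)\Big|&\leq C\eta_j+C\sum_{k=j}^{l-1}\gamma_k(d_k+\eta_j).\label{eq:Y}
\end{align}
\end{lemma}
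\begin{proof}
The proof is in Appendix \ref{apx:drift}.
\end{proof}

\subsection{Convergence analysis of Algorithm \ref{alg:main}}
\begin{theorem}\label{thm:main}
Under Assumption \ref{asm:main}, there is $\delta_0>0$ such that, for $u_1\in U(\delta_0)$, the iterates of Algorithm \ref{alg:main} have the following properties with high probability:
\begin{align*}
\inf_{k\geq1}\norm{\grad f(u_k)}\geq\frac\mu2,\qquad
u_k\to(0,\zeta_\star),\qquad\omega_k\to\omega_\star,\qquad r_k=\Theta(s_k).
\end{align*}
\end{theorem}

\textbf{Remark: }On this event $f(u_k)\to f_\infty$. By \eqref{eq:through}, every neighborhood of the limit contains points at which $f<f_\infty$.

\begin{proof}
We work on the events of Lemmas \ref{lem:steps} and \ref{lem:drift}. By \eqref{eq:scales} and \eqref{eq:compare}, there is a constant $C_0\geq1$ such that, for small $\kappa$ and $k_1\leq k<\tau$,
\begin{align}\label{eq:sign}
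r_k\geq C_0s_k\ \Longrightarrow\ B_k\leq-c\gamma_k,\qquad
r_k\leq\kappa\lambda_k\ \Longrightarrow\ B_k\geq c\gamma_k.
\end{align}
For small $\delta$ and $\alpha$, each error term $C\gamma_k(d_k+\eta_j)$ in \eqref{eq:Y} is at most $c\gamma_k/2$.

We first show that $\tau=\infty$. Suppose that $l:=\tau$ is finite. Since $d_{l-1}\leq C\sqrt\delta$, Lemma \ref{lem:steps}(i) gives $u_l\in U(\bar d)$. One of the other conditions in \eqref{eq:stop} must therefore fail.

\emph{Case 1: $V(y_l)>\delta$ or $W(z_l)>\delta$.} In the first case, let $j\in[k_1,l)$ be the last index with $V(y_j)\leq\delta/2$. Then $V(y_k)\geq\delta/4$ for $j\leq k<l$. Since $r_k\leq\delta^2$, the sum in \eqref{eq:V} is negative. Hence $\delta/2\leq C\eta_j$, which is false for small $\alpha$. The second case follows in the same way from \eqref{eq:W}.

\emph{Case 2: $r_l<\kappa^2s_l$.} Let $j$ be the smallest index such that $r_k\leq\kappa s_k$ throughout $[j,l]$. Lemma \ref{lem:steps}(i) gives $j>k_1$ and $r_j\geq\kappa s_j/2$. For $j\leq k<l$, we have $\rmin_k\geq\kappa^2s_k$, and so
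\begin{align*}
\lambda_k\geq\frac{\alpha_k(\kappa^2s_k)^\iota}{(\kappa s_k)^2}\geq s_k\geq\frac{r_k}{\kappa}.
\end{align*}
It follows from \eqref{eq:jump}, \eqref{eq:Y}, and \eqref{eq:sign} that $Y_l\geq Y_j-C$. Since $r_l=\rmin_l$, \eqref{eq:compare} yields
\begin{align*}
r_l^{2-\iota}=h_lr_l^2\geq ch_jr_j^2\geq cr_j^{2-\iota}.
\end{align*}
Thus $r_l\geq c\kappa s_l$, which is a contradiction for small $\kappa$.

\emph{Case 3: $r_l>\rmin_l/\delta$.} Let $j_0$ minimize $r_k$ over $[k_1,l]$, and put $R:=C_0\kappa^{-2}r_{j_0}$. Lemma \ref{lem:steps}(i) gives $r_{j_0}\leq2\rmin_l$, so $r_l>R$ and $j_0<l$ for small $\delta$. In particular, $R\geq C_0s_k$ for all $k\geq j_0$. Let $j>j_0$ be the smallest index such that $r_k>R$ throughout $[j,l]$. Then $r_j\leq2R$, and $h_k$ is constant on $[j,l]$. By Lemma \ref{lem:steps}(ii), the upper bound in \eqref{eq:jump} is at most $C$. Now \eqref{eq:Y} and \eqref{eq:sign} give $Y_l\leq Y_j+C$. Therefore, $r_l\leq Cr_j\leq C\kappa^{-2}\rmin_l$, which is a contradiction for small $\delta$.

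We conclude that $\tau=\infty$. By \eqref{eq:second}, for every $k$,
\begin{align*}
\norm{\grad f(u_k)}\geq\ip{\omega_k}{\ex_k[g_k^y]}=\mu+\cO(\sqrt\delta)\geq\mu/2.
\end{align*}

In the rest of this section, constants may depend on $\kappa$, $\delta$, $\alpha$, and $k_0$. Suppose that $r_k\geq C_0s_k$ throughout $[j,2j]$. We have $\gamma_k\geq\delta\alpha_k$ by \eqref{eq:scales}, so \eqref{eq:Y} and \eqref{eq:sign} give
\begin{align*}
Y_{2j}-Y_j-\sum_{k=j}^{2j-1}J_k\leq C-cj^{1-\rho}.
\end{align*}
By \eqref{eq:stop}, \eqref{eq:compare}, and \eqref{eq:jump}, the left-hand side is $\cO(\log j)$ in absolute value. This is impossible for large $j$. Hence $\rmin_{2j}\leq C_0s_j$ for all large $j$, and \eqref{eq:stop} implies
\begin{align}\label{eq:orders}
r_k\asymp\lambda_k\asymp s_k,\qquad\gamma_k\asymp s_k^2,\qquad D_k^y\asymp s_k^3I.
\end{align}
Finally, $r_k\to0$ and $\sum_k\lambda_k\geq\sum_k\alpha_k=\infty$. Lemma \ref{lem:excursion}, applied to \eqref{eq:V} and \eqref{eq:W}, shows that $V(y_k)\to0$ and $W(z_k)\to0$. The remaining claims follow from \eqref{eq:local}.
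\end{proof}

The next two theorems determine how fast the gradient grows.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:main}, with high probability,
\begin{align*}
\frac1K\sum_{k=1}^K\norm{\grad f(u_k)}^2=\Theta(s_K^{-1})=
\begin{cases}
\Theta(K^{\rho/3})&\text{for RSGD},\\
\Theta(K^{\rho/2})&\text{for RAMSGrad}.
\end{cases}
\end{align*}
Consequently, for small $\alpha$, the expectation of the left-hand side is $\Omega(s_K^{-1})$. This lower bound also holds when $u_1$ is uniformly distributed on $\mathbb{S}^{n-1}$.
\end{theorem}
\begin{proof}
We work on the event used in Theorem \ref{thm:main}. Lemma \ref{lem:steps}(iii) and Taylor's theorem give
\begin{align}\label{eq:taylor}
V(\tilde y_{k+1})-V(\tilde y_k)=T_k+\cO\left(\lambda_k^3+\lambda_k(\alpha_k+\chi_k)\right),
\end{align}
where
\begin{align*}
T_k:=-\ip{\nabla V(\tilde y_k)}{D_k^yg_k^y}+\frac12\ip{D_k^yg_k^y}{\nabla^2V(\tilde y_k)D_k^yg_k^y}.
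\end{align*}
Set $T_k:=0$ if $k<k_1$, if $k\geq\tau$, or if the bounds in Lemma \ref{lem:steps}(ii) fail at $k$. These conditions are determined before the $k$-th mini-batch, and $|T_k|\leq Cs_k$ then holds on every run. Let $S_K:=\sum_{k\leq K}s_k^2\asymp Ks_K^2$. It grows as a positive power of $K$ because $\rho<1$. Since $\sum_ks_k^2/S_k^2<\infty$, the martingale convergence theorem and Kronecker's lemma show that $\sum_{k\leq K}(T_k-\ex_k[T_k])=o(S_K)$ almost surely.

By \eqref{eq:mean}, \eqref{eq:orders}, and Lemma \ref{lem:steps}(ii), both $\nabla V(\tilde y_k)$ and $\ex_k[g_k^y]$ equal $\nabla F(y_k)+\cO(1)$. Moreover, $\nabla F(y_k)=o(s_k^{-1})$ because $\omega_k\to\omega_\star$, and $r_k^2\nabla^2V(\tilde y_k)\to A$. Together with \eqref{eq:second}, these facts give
\begin{align*}
\ex_k[T_k]=-\norm{\nabla F(y_k)}^2_{D_k^y}+\frac{\tr(AD_k^y\Sigma D_k^y)}{2br_k^4}+o(s_k^2).
\end{align*}
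We sum \eqref{eq:taylor}, using the boundedness of $V$, $\alpha_k\leq s_k^2$, and $\sum_k\lambda_k\chi_k<\infty$. The result is
\begin{align}\label{eq:balance}
\sum_{k=1}^K\norm{\nabla F(y_k)}^2_{D_k^y}=\sum_{k=1}^K\frac{\tr(AD_k^y\Sigma D_k^y)}{2br_k^4}+o(S_K).
\end{align}

The matrix $\Sigma$ is a nonzero sum of terms $\xi\xi^\top$ with $\xi\perp\omega_\star$. The component of $D_k^y\xi$ along $\xi$ has length at least $cs_k^3\norm{\xi}$, so its component orthogonal to $\omega_\star$ does too. Since $\ker A=\real\omega_\star$, we get $\tr(AD_k^y\Sigma D_k^y)\asymp s_k^6$. Hence \eqref{eq:balance} shows that, for large $K$,
\begin{align*}
P_K:=\sum_{k=1}^Ks_k^3\norm{\nabla F(y_k)}^2\asymp Ks_K^2.
\end{align*}
There is thus a fixed $t\in(0,1)$ such that $j:=\lfloor tK\rfloor$ satisfies $P_j\leq P_K/2$ for large $K$. We have
\begin{align*}
s_j^{-3}(P_K-P_j)\leq\sum_{k=1}^K\norm{\nabla F(y_k)}^2\leq s_K^{-3}P_K,
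\end{align*}
and both bounds are of order $K/s_K$. The first claim follows because the boundedness of $\nabla G$ gives
\begin{align}\label{eq:fF}
\norm{\grad f(u_k)}^2=\norm{\nabla F(y_k)}^2+o(s_k^{-1}).
\end{align}
The bound on the expectation follows from Fatou's lemma. For a uniform initial point, we apply it on a compact subset of $U(\delta_0)$ of positive measure.
\end{proof}

\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem \ref{thm:main}, RSGD with any $\beta_1\in[0,1)$ satisfies, with high probability,
\begin{align*}
r_k\sim\left(\frac{\alpha_k\tr\Sigma}{2b\mu}\right)^{1/3},\qquad
\frac1K\sum_{k=1}^K\norm{\grad f(u_k)}^2\sim
\frac{3}{3+\rho}\cdot\frac{\mu\tr(A\Sigma)}{\tr\Sigma}\left(\frac{2b\mu}{\alpha_K\tr\Sigma}\right)^{1/3}.
\end{align*}
\end{theorem}
\begin{proof}
Put $a_k:=\log(2b\mu r_k^3/(\alpha_k\tr\Sigma))$. This sequence is bounded, and its increments tend to zero. Since $H_k=I$, we have $J_k=0$ and
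\begin{align*}
B_k=2\mu\tilde\lambda_kr_k(e^{-a_k}-1),\qquad
a_k=\frac32Y_k-\log\alpha_k+\log\frac{2b\mu}{\tr\Sigma}+o(1).
\end{align*}
Here $\tilde\lambda_kr_k\asymp\gamma_k\asymp k^{-2\rho/3}$, $\log(\alpha_k/\alpha_{k+1})=o(\gamma_k)$, and $d_k\to0$. By \eqref{eq:Y}, Lemma \ref{lem:excursion} therefore applies to both $(a_k)$ and $(-a_k)$ with weights $\gamma_k$. Thus $a_k\to0$, which is the first claim.

Let $c_\star:=\mu\tr(A\Sigma)(2b\mu)^{1/3}(\tr\Sigma)^{-4/3}$. Substituting $D_k^y=\alpha_kI$ and the first claim into \eqref{eq:balance} gives
\begin{align*}
E_K:=\sum_{k=1}^K\alpha_k\left(\norm{\nabla F(y_k)}^2-c_\star\alpha_k^{-1/3}\right)=o(K\alpha_K^{2/3}).
\end{align*}
By summation by parts, the same sum without the weights $\alpha_k$ has absolute value at most $2\alpha_K^{-1}\max_{k\leq K}|E_k|=o(K\alpha_K^{-1/3})$. The second claim now follows from \eqref{eq:fF} and $\sum_{k\leq K}\alpha_k^{-1/3}\sim3K\alpha_K^{-1/3}/(3+\rho)$.
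\end{proof}

\section{Examples}
\subsection{Noisy rank-one matrices}
The \emph{observation graph} is the bipartite graph that joins row $\nu$ to column $i$ when $\nu\in\Omega_i$. We call a nonempty proper set $Z$ of rows \emph{admissible} if the following hold.
\begin{enumerate}[label=(\alph*)]
\item The subgraph spanned by $Z$ and the inner columns is connected, and every row in $Z$ lies on a cycle of this subgraph.
\item The subgraph spanned by $Z^c$ and the outer columns is connected.
\item Some outer column has an observed entry in $Z$.
\end{enumerate}

\begin{theorem}\label{thm:generic}
\begin{enumerate}[label=(\roman*)]
\item Fix the sets $\Omega_i$, and let $X^0=vw^\top$ have no zero entries. For almost every $X$ in a sufficiently small ball around $X^0$, every admissible set $Z$ satisfies Assumption \ref{asm:main}. The corresponding pinholes are distinct, and they tend to $(0,v^z/\norm{v^z})$ as $X\to X^0$.
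\item For each $\ell\geq2$ there is a constant $C_\ell$ with the following property. If the $\Omega_i$ are independent uniform subsets of size $\ell$ and $N\geq C_\ell n\log n$, then the proportion of admissible sets among all $2^n$ sets of rows tends to one in probability as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) There are finitely many sets $Z$, so it suffices to treat one. First let $X=X^0$, and put $\omega_\star:=-v^y/\norm{v^y}$ and $\zeta_\star:=v^z/\norm{v^z}$. An inner $f_i$ vanishes at $v^y$. Its second derivative there in a direction $\xi$ is $w_i^2$ times the squared distance from $\Pi_i\xi$ to $\real\Pi_iv^y$. All of these second derivatives vanish only if $\xi_\nu/v_\nu$ is constant on each inner $\Omega_i$. By (a), this forces $\xi\in\real v^y$. Hence $\omega_\star$ is a nondegenerate minimizer of $F$ on the sphere.

For an outer column, $f_i(0,z)$ is a constant plus the loss of that column restricted to $\Omega_i\setminus Z$. The same argument with (b) thus applies to $\zeta_\star$, and \ref{p:min} holds. At $(0,\zeta_\star)$, an outer column has $q_i=w_i\norm{v^z}$. By \eqref{eq:grad} and (c),
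\begin{align*}
\mu=\frac{\norm{v^z}}{N\norm{v^y}}\sum_{i\text{ outer}}w_i^2\sum_{\nu\in\Omega_i\cap Z}v_\nu^2>0.
\end{align*}
The implicit function theorem extends $\omega_\star$ and $\zeta_\star$ analytically to a ball around $X^0$ on which \ref{p:min} and \ref{p:slope} hold and no entry of either vector vanishes. The pinhole has support $Z^c$, so different sets give different pinholes.

Each $\Sigma_{\nu\nu}$ is analytic on this ball. To prove \ref{p:noise} almost everywhere, it is enough to show that $\Sigma_{\nu\nu}$ is not identically zero. Choose an edge $(\nu,i)$ on a cycle in (a), and add a small $t\neq0$ to that entry of $X^0$ only. Suppose that $\Sigma_{\nu\nu}=0$. Since $q_i\neq0$, \eqref{eq:grad} shows that the residual at $(\nu,i)$ is zero. Deleting this observation then changes neither $q_i$ nor $\nabla F(\omega_\star)$. The reduced inner problem has exact data and a connected graph, so $-v^y/\norm{v^y}$ is an isolated critical point of it. For small $t$, it follows that $\omega_\star=-v^y/\norm{v^y}$. The residual at $(\nu,i)$ is then $-t$, a contradiction.

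(ii) Fix $Z$ with $n/3\leq|Z|\leq2n/3$. For large $n$, a column is inner with probability at least $4^{-\ell}$. A random pair of rows from an inner column is a uniform pair in $Z$. A graph on $|Z|$ vertices with at least $2|Z|\log|Z|$ independent uniform edges is connected with probability $1-o(1)$ \citep{erdos}. Hence, for large $C_\ell$, with probability $1-o(1)$ the inner columns among the first half of the columns connect $Z$, and so do those among the second half. This gives (a). Likewise, the columns with $\Omega_i\subset Z^c$ connect $Z^c$, which gives (b), and some column meets both $Z$ and $Z^c$, which gives (c). These estimates are uniform in $Z$, and all but $o(2^n)$ sets have the required size. Markov's inequality, applied to the number of inadmissible sets, proves the claim.
\end{proof}

\subsection{A matrix with two missing entries}\label{sec:half}
The set $U(\delta_0)$ may be small. The following example shows that the whole basin of a pinhole can be large.

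\begin{theorem}\label{thm:half}
Let $p_0<1/2$ and $0<\varepsilon\leq1/2$. There is a $3\times3$ matrix with two missing entries, whose observed entries are within $\varepsilon$ of those of a rank-one matrix, with the following property. Run RSGD with $\beta_1=0$ and $k_0=0$ from a uniformly distributed $u_1$. For all small $\alpha$, with probability at least $p_0$, the iterates converge to the pinhole $\pm(0,0,1)$ and satisfy the asymptotic formulas of Theorem \ref{thm:exact}.
\end{theorem}
\begin{proof}
Let $e:=(1,1)/\sqrt2$ and $e':=(1,-1)/\sqrt2$. For $0<\vartheta\leq1/2$, put $\phi:=\vartheta/2$ and $\phi':=\sqrt{1-\phi^2}$. The first two columns are observed on $Z=\{1,2\}$, with values $e\pm\varepsilon e'$. The third column $x_3=(\phi e,\phi')$ is fully observed. The nearby rank-one matrix has columns $x_3/\phi$, $x_3/\phi$, and $x_3$.

Write $y=ae+pe'$ and $\sigma:=\phi a+\phi'z$. On the sphere,
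\begin{align*}
3F=\varepsilon^2+(1-\varepsilon^2)p^2/r^2,\qquad3G=(1-\sigma^2)/2.
\end{align*}
Assumption \ref{asm:main} holds with $\omega_\star=-e$, $\zeta_\star=1$, $\mu=\phi\phi'/3$, and $\Sigma=\frac23\varepsilon^2e'e'^\top$. Where $a<0$, the flow $\dot u=-3\grad f(u)$ satisfies
\begin{align*}
\frac{d}{dt}\frac pa=\frac pa\left(-\frac{2(1-\varepsilon^2)}{r^2}+\frac{\sigma\phi}{|a|}\right),\qquad
\dot r=-\sigma z\left(\phi'r+\frac{\phi z|a|}{r}\right).
\end{align*}
On $\mathcal{B}:=\{u\in\mathbb{S}^2\mid z>\vartheta,\ a<-\vartheta r\}$ we have $\vartheta/4\leq\sigma\leq1$, and therefore
\begin{align*}
\frac{d}{dt}\left|\frac pa\right|\leq-\frac1{r^2}\left|\frac pa\right|,\qquad
-2\leq\dot r\leq-\frac{\vartheta^5}{8}.
\end{align*}
A trajectory starting in $\mathcal{B}$ thus stays in $\mathcal{B}$ until $r$ reaches zero, which happens in finite time. Along it, $\int r^{-2}dt=\infty$, so $\omega\to-e$. Hence the trajectory enters $U(\delta_0)$ while $r$ is still positive.

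All $f_i$ are smooth near the compact arc that leads from $u_1$ to a fixed point of this trajectory in $U(\delta_0)$. There $u_{k+1}=u_k-\alpha_kg_k+\cO(\alpha_k^2)$. While $\sum_k\alpha_k$ remains bounded, the accumulated noise has variance $\cO(\alpha)$. By Doob's and Gronwall's inequalities, the iterate at a suitable deterministic index converges in probability to the end of the arc as $\alpha\to0$. Since $\beta_1=0$, the iterates form a Markov chain, and we may apply Theorems \ref{thm:main} and \ref{thm:exact} from this index on, with the corresponding shift $k_0$. The conclusion therefore holds with probability tending to one for each $u_1\in\mathcal{B}$ and, by symmetry, for each $u_1\in-\mathcal{B}$. The measure of $\mathcal{B}\cup(-\mathcal{B})$ tends to $1/2$ as $\vartheta\to0$. We choose $\vartheta$ so that it exceeds $p_0$ and apply dominated convergence.
\end{proof}

\section{Conclusion}
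This paper showed that the bound \eqref{eq:source} has no extension, at any rate of decay, to unregularized matrix completion on the Grassmann manifold. Slightly noisy rank-one problems already have non-stationary attractors for RSGD and RAMSGrad, and we determined how fast the gradient grows along the runs that approach them. For RSGD, a larger mini-batch increases the leading constant. The analysis covers rank one, fixed mini-batch sizes, and small polynomially diminishing step sizes. It does not cover higher ranks, full gradients, or Adam, whose preconditioner is not monotone.

\appendix
\section{Useful lemmas}
The following two facts are standard, and we prove them in the form that we need.

\begin{lemma}\label{lem:martingale}
Let $(M_k)$ be martingale differences with $|M_k|\leq\Gamma_k\leq s_k^{3/4}$, where $\Gamma_k$ is predictable. With probability at least $1-2\sum_j\exp(-2s_j^{-1/4})$, all $j\leq l$ satisfy
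\begin{align*}
\Big|\sum_{k=j}^{l-1}M_k\Big|\leq\eta_j\Big(1+\sum_{k=j}^{l-1}\Gamma_k\Big).
\end{align*}
\end{lemma}
\begin{proof}
Fix $j$ and put $t:=2s_j^{-1/2}$. By Hoeffding's lemma, $\exp\sum_{k=j}^{l-1}(tM_k-t^2\Gamma_k^2/2)$ is a supermartingale in $l$. By Ville's inequality, it ever exceeds $e^{t\eta_j}$ with probability at most $e^{-t\eta_j}$. Otherwise the upper bound holds, because $t\Gamma_k/2\leq\eta_j$. Apply the same argument to $(-M_k)$ and take a union bound over $j$.
\end{proof}

\begin{lemma}\label{lem:excursion}
Let $(a_k)$ be bounded with $a_{k+1}-a_k\to0$. Let $w_k\geq0$ satisfy $\sum_kw_k=\infty$, and let $\varepsilon_j\to0$. Suppose that for every $t>0$ there is $c_t>0$ such that
\begin{align*}
a_l-a_j\leq\varepsilon_j-c_t\sum_{k=j}^{l-1}w_k
\end{align*}
whenever $j$ is large, $l>j$, and $a_k\geq t$ for $j\leq k<l$. Then $\limsup_ka_k\leq0$.
\end{lemma}
\begin{proof}
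Since $(a_k)$ is bounded and $\sum_kw_k=\infty$, we have $a_k<t$ infinitely often. An excursion above $t$ that begins at a large index $j$ has $a_j\leq t+o(1)$, and it rises by at most $|\varepsilon_j|$ afterward. Hence $\limsup_ka_k\leq t$ for every $t>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:steps}}\label{apx:steps}
\begin{proof}
(i) Let $C'$ be the constant in \eqref{eq:size}. Clearly $\norm{m_k^z}\leq C'$ for $k<\tau$. We prove the bound on step $k$ and the bound $r_k\norm{m_k^y}\leq2C'$ together by induction. The latter is immediate for $k=1$. For $k>1$, the bound on step $k-1$ gives $\beta_1r_k/r_{k-1}\leq(1+\beta_1)/2$, so
\begin{align*}
r_k\norm{m_k^y}\leq(1+\beta_1)C'+(1-\beta_1)C'=2C'.
\end{align*}
Let $p:=H_k^{-1}m_k$. For RAMSGrad, $\hat v_{k,\nu}\geq(1-\beta_2)g_{j,\nu}^2$ for all $j\leq k$, so $|p_\nu|\leq(1-\beta_2)^{-1/2}$. For both methods we therefore have $\norm{p^y}\leq Cr_k^{\iota-1}$ and $\norm{p^z}\leq C$. It follows that $\ip{u_k}{p}=\cO(1)$ and, by \eqref{eq:scales}, that $\alpha_k\norm{p}^2\leq1$. Hence
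\begin{align}\label{eq:update}
u_{k+1}=\frac{(1+\alpha_k\ip{u_k}{p})u_k-\alpha_kp}{\sqrt{1+\alpha_k^2\norm{(I-u_ku_k^\top)p}^2}}
=(1+\cO(\alpha_k))u_k-(1+\cO(\alpha_k))\alpha_kp,
\end{align}
where the two factors are scalars. The relative changes of $y$ and $z$ are at most $C\alpha_kr_k^{\iota-2}\leq C\kappa^{-4}s_k$. For small $\alpha$, this proves the bound on step $k$.

Divide the indices into consecutive windows, starting from $1$, where a window that begins at $j$ has length $\lceil s_j^{-1/2}\rceil$. Up to time $\tau$, each of $\log r$, $\omega$, and $\zeta$ varies by at most $2s_j^{1/4}$ during the steps of such a window. Applying this to the first window proves the rest of (i).

(ii) For RSGD the bounds on $H_{k-1}$ are trivial. For RAMSGrad, \eqref{eq:size} gives $H_{k-1}^y\preceq Ch_kI$ and $\epsilon I\preceq H_{k-1}^z\preceq CI$. It remains to bound $H_{k-1}^y$ from below.

By \ref{p:noise}, if $\bar d$ is small, then each $\nu\in Z$ has an inner column $i_\nu$ with $|\partial_\nu f_{i_\nu}|\geq c/r$ on $U(\bar d)$. Consider the event that, for every $\nu\in Z$, every window contains a mini-batch consisting of $b$ copies of $i_\nu$. Its complement has probability at most $n\sum_j\exp(-N^{-b}s_j^{-1/2})$, which tends to zero as $\alpha\to0$, uniformly in $k_0$.

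On this event, let $k_1\leq k\leq\tau$ and choose $j\leq k$ with $r_j=\rmin_k$. Either the window containing $j$ or the preceding window lies entirely before $k$. That window contains an index $j'<k$ with $|g_{j',\nu}|\geq c/r_{j'}\geq c/(4r_j)$. Thus $\sqrt{\hat v_{k-1,\nu}}\geq ch_k$. The bounds on $\tilde u_k-u_k$ now follow from the bounds on $m_{k-1}$ in (i).

(iii) We have $D_{k+1}\preceq\alpha_kH_k^{-1}\preceq D_k$. Both $D_{k+1}$ and $\alpha_kH_k^{-1}$ are therefore of the form $D_k(I+\cO(\chi_k))$ with a diagonal error. Put $\theta:=\beta_1/(1-\beta_1)$. By \eqref{eq:update}, $\tilde u_{k+1}$ is a positive multiple of
\begin{align*}
u_k-(1+\theta)D_k\left(I+\cO(\alpha_k+\chi_k)\right)m_k.
\end{align*}
Since $(1+\theta)m_k=\theta m_{k-1}+g_k$, this equals $\tilde u_k-D_kg_k+e_k$, and the bounds on $e_k$ follow from (i) and (ii).

Finally, for small $\alpha$ we have $D_1\preceq I$ and $D_l\succeq c\kappa^2s_l^3I\succeq s_l^4I$ for $l\leq\tau$. Hence $\sum_{k<l}\chi_k\leq4n\log(1/s_l)$. Since $s_{k+1}\geq s_k/2$, the indices $k<\tau$ with $2^{-t-1}s_j<s_k\leq2^{-t}s_j$ contribute at most $4n\kappa^{-4}2^{-t}s_j\log(2^{t+2}/s_j)$ to $\sum_k\lambda_k\chi_k$. Summing over $t=0,1,\ldots$ gives $C\kappa^{-4}s_j\log(1/s_j)\leq\eta_j$.
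\end{proof}

\section{Proof of Lemma \ref{lem:drift}}\label{apx:drift}
\begin{proof}
We work on the event of Lemma \ref{lem:steps} and let $k_1\leq k<\tau$. Scale invariance and Taylor's theorem give
\begin{align*}
V(\tilde y_{k+1})-V(\tilde y_k)&=-\ip{\nabla V(y_k)}{D_k^yg_k^y}+\cO(\lambda_k(\lambda_k+\chi_k)),\\
W(\tilde z_{k+1})-W(\tilde z_k)&=-\ip{\nabla W(z_k)}{D_k^zg_k^z}+\cO(\alpha_k(\alpha_k+\chi_k)).
\end{align*}
The leading terms are $\cO(\lambda_k)$ and $\cO(\alpha_k)$. By \eqref{eq:local} and \eqref{eq:mean}, their conditional expectations are at most $\lambda_k(-cV(y_k)+Cr_k)$ and $\alpha_k(-cW(z_k)+Cr_k)$, respectively.

For $Y_k$, the identity $H_{k-1}D_k=\alpha_kI$ yields
\begin{align*}
\frac{\norm{\tilde y_k-D_k^yg_k^y}^2_{H_{k-1}^y}}{\norm{\tilde y_k}^2_{H_{k-1}^y}}=1+\tilde\lambda_kQ_k,\qquad
Q_k:=\norm{g_k^y}^2_{D_k^y}-2\ip{\tilde y_k}{g_k^y}.
\end{align*}
By \eqref{eq:size} and Lemma \ref{lem:steps}(ii), $Q_k=\cO(r_k+\lambda_k)$, so $\tilde\lambda_kQ_k=\cO(\gamma_k)$. The corresponding ratio for the $z$-block is $1+\cO(\alpha_k(r_k+\alpha_k))$. Including $e_k$ changes the logarithms of the two ratios by $\cO(\lambda_k(\alpha_k+\chi_k))$. By \eqref{eq:scales}, each of $\gamma_k^2$, $\alpha_kr_k$, $\alpha_k^2$, and $\lambda_k\alpha_k$ is $\cO(\gamma_kd_k)$. Hence
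\begin{align*}
Y_{k+1}-Y_k-J_k=\tilde\lambda_kQ_k+\cO(\gamma_kd_k+\lambda_k\chi_k).
\end{align*}
Moreover, \eqref{eq:local} and \eqref{eq:mean} give $\ip{\tilde y_k-y_k}{\ex_k[g_k^y]}=\cO(\lambda_kd_k)$. It then follows from \eqref{eq:second} that
\begin{align*}
\ex_k[\tilde\lambda_kQ_k]=B_k+\cO(\gamma_kd_k).
\end{align*}

Subtract from each of the three leading terms its conditional expectation. Set the resulting differences to zero if $k<k_1$, if $k\geq\tau$, or if the bounds in Lemma \ref{lem:steps}(ii) fail at $k$. These conditions are determined before the $k$-th mini-batch, so we obtain three martingale difference sequences. They are bounded by $C\lambda_k$, $C\alpha_k$, and $C\gamma_k$, and for small $\alpha$ each bound is at most $s_k^{3/4}$. The conclusion of Lemma \ref{lem:martingale} thus holds for all three with high probability.

We now sum the three expansions from $j$ to $l-1$, using $\alpha_k\leq\lambda_k\leq\eta_j$ and $\sum_{j\leq k<\tau}\lambda_k\chi_k\leq\eta_j$. At the endpoints, replacing $\tilde u$ by $u$ changes $V$ and $W$ by at most $C\kappa^{-4}s_j\leq\eta_j$. This gives \eqref{eq:V}, \eqref{eq:W}, and \eqref{eq:Y}.
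\end{proof}

\end{document}
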